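# Recycling multiple tries: parallel sampling from bounded perturbations of smooth targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-try Metropolis evaluates the target density at many points in parallel and needs no derivatives, so it can be used when the log-density is computed with a bounded error. Its gain from parallelism is, however, small in high dimensions. Parallel Langevin methods need far fewer rounds, but they require accurate gradients, which a bounded error makes inaccessible. We show that robustness and few rounds can be obtained together. Suppose that the log-density on $\mathbb R^d$ differs by at most $\delta$, in an arbitrary measurable way, from a smooth strongly concave function with a fixed condition number, and that a point within polynomial distance of that function's maximizer is given. For bounded $\delta$ and every $a>0$, we sample to any fixed accuracy in total variation using $O(d^a)$ rounds of polynomially many density evaluations. The degree of the polynomial depends on $a$. Polylogarithmically many rounds suffice with quasi-polynomially many evaluations, and with polynomially many if $\delta\le d^{-a}$. The results extend to bounded perturbations of smooth targets satisfying a log-Sobolev inequality. The algorithm implements the infinite-candidate proposal of multiple-try Metropolis at almost constant step size, by translating and reweighting candidates prepared in advance at a sequence of scales. These are complexity results, and the numbers of evaluations are not practical.

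## 1 Introduction

### 1.1 Multiple-try Metropolis and its ideal proposal

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ that can be evaluated up to a constant, and let $q_t(x,\cdot)$ be the density of $\mathcal N(x,t\mathbb I_d)$. From the state $x$, multiple-try Metropolis (MTM; Liu et al., 2000) draws $N$ candidates from $q_t(x,\cdot)$, evaluates $\pi$ at all of them in parallel, and selects one according to a weight. An accept–reject step follows. With weights proportional to $\pi$, the law of the selected candidate converges, as $N\to\infty$, to
$$
Q_t(x,\mathrm dy)\propto \pi(y)\,q_t(x,y)\,\mathrm dy. \tag{1}
$$
Gagnon et al. (2023) call the algorithm that proposes from (1) an *ideal* scheme. Their locally-balanced version replaces $\pi$ by $\sqrt\pi$ in (1) and supports much larger step sizes. To approximate it at those step sizes, their sufficient condition asks for a number of candidates exponential in $d$.

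Pozza and Zanella (2024) showed that the difficulty is intrinsic. On smooth strongly log-concave targets with a fixed condition number, every reversible scheme that selects among $N$ Gaussian random-walk candidates has spectral gap $O(\log^2(Nd)/d)$. Random-walk Metropolis already has a gap of order $1/d$ (Andrieu et al., 2024).

### 1.2 Parallel computing with rough targets

Much larger gains are possible when $U$ is smooth. With gradients, a logarithmic or polylogarithmic number of parallel rounds suffices (Anari et al., 2024; Zhou and Sugiyama, 2024), and order $\log d$ rounds are necessary (Dogariu, 2026). Without gradients, polynomial speed-ups have been obtained through finite differences (Pozza and Zanella, 2026) and through Picard iterations under a Lipschitz condition on the Hessian (Grazzi and Zanella, 2025).

The applications that motivate MTM need not be smooth. In the example of Gagnon et al. (2023), the likelihood comes from a numerical solver. A solver with adaptive meshes or stopping rules returns a function that is close to a smooth one but may be discontinuous. Its error is deterministic, so it cannot be averaged out by repeating an evaluation, as it can in models with stochastic queries (Chen et al., 2026). Gagnon et al. (2023) close by asking how MTM compares with other uses of parallel evaluations, finite differences among them. They expect the answer to depend on the regularity of the target.

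We study this question when $U$ is within $\delta$ of a smooth function, with no other restriction on the error. Such approximately log-concave models go back to Applegate and Kannan (1991); see also Belloni et al. (2015) and Plecháč and Simpson (2020). Sequential sampling is robust to the error, since the spectral gap of random-walk Metropolis changes by a factor $e^{O(\delta)}$. The parallel results above do not apply, and one might expect a polynomial lower bound on the number of rounds, as in nonsmooth convex optimization (Nemirovski, 1994).

We prove that no such bound holds with a fixed exponent. For well-conditioned targets and bounded $\delta$, the exponent of $d$ in the number of rounds can be made arbitrarily small while the number of evaluations stays polynomial. We know of no earlier result of this kind.

### 1.3 Organization of the paper

Section 2 defines the model, shows that gradients cannot be recovered in it, and states the main results. Theorem 1 implements the ideal proposal (1), and Theorem 2 deduces a sampler for $\pi$. Section 3 presents the algorithm, and Section 4 discusses its limitations. All proofs are in Appendix A.

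Several ingredients have precedents. Picard iteration for Langevin chains is taken from Shen and Lee (2019) and Anari et al. (2024). Huang et al. (2024) estimate the gradients of successively smoother potentials by nested sampling. Shifting samples before reweighting them appears in warp bridge sampling (Meng and Schilling, 2002). Carmon et al. (2023) save rounds in convex optimization by reweighting Gaussian samples, and Brockwell (2006) evaluates a target ahead of a chain. The new point is that candidates at variance $t$ remain usable over a distance of order $t^{-1/2}$, and that a rough chain can be predicted to that precision. The rounds spent at different scales then add rather than multiply.

## 2 The parallel complexity of rough targets

### 2.1 Setting

In one *round*, an algorithm chooses at most $N$ points and receives the values of $U$ at them. We count rounds and evaluations, and other computation is free.

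**Assumption 1.** The function $U$ is measurable, and there is a twice continuously differentiable function $U^\circ$ such that $|U(x)-U^\circ(x)|\le\delta$ and $\|\nabla^2U^\circ(x)\|_{\rm op}\le L$ for all $x$.

**Assumption 2.** The target satisfies a log-Sobolev inequality with constant $\alpha$, written LSI($\alpha$): $\operatorname{Ent}_\pi(f^2)\le(2/\alpha)\int\|\nabla f\|^2\,\mathrm d\pi$ for smooth $f$. We put $\kappa:=\max(1,L/\alpha)$.

The algorithm knows $\delta$, $L$ and $\alpha$, but has no access to $U^\circ$. If $U^\circ$ is $\mu$-strongly convex, Assumption 2 holds with $\alpha=\mu e^{-2\delta}$.

### 2.2 Gradients cannot be recovered

The function $U$ determines $\nabla U^\circ$ up to $O(\sqrt{\delta L})$, because two admissible choices of $U^\circ$ differ by a bounded function with a bounded Hessian. This precision is out of reach of any efficient algorithm.

**Proposition 1.** *Let $\delta>0$, and consider a randomized algorithm that makes at most $M$ adaptive evaluations and returns a vector $\hat g$. There are $U$ and $U^\circ$, with $|U-U^\circ|\le\delta$ and $\frac12\mathbb I_d\preceq\nabla^2U^\circ\preceq\frac32\mathbb I_d$, such that with probability at least $1/4$,*
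$$
\|\hat g-\nabla U^\circ(0)\|\ge\frac{\sqrt\delta}{10}\left(\frac{d}{2\log(8M)}\right)^{1/4}.
$$

The proof hides a random direction, as in lower bounds for approximately convex optimization (Risteski and Li, 2016). With polynomially many evaluations, finite differences therefore cannot supply gradients of constant accuracy once $\delta$ exceeds $d^{-1/2}$ by more than logarithmic factors.

### 2.3 Main results

The results involve a size parameter $D$ and an integer $m$ that trades rounds for evaluations. The constants $c$ and $C$ are positive and absolute.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $x\in\mathbb R^d$ and*
$$
D\ge\max\{3,\ d,\ e^\delta,\ \|\nabla U^\circ(x)\|/\sqrt L\},\qquad 1\le m\le\log D,\qquad 0<t\le \frac{c}{Lm^2\log D}.
$$
*There is an algorithm whose output is within $1/D$ of $Q_t(x,\cdot)$ in total variation, and which uses at most*
$$
Ce^{4\delta}\,(1+\delta D^{1/m})\,m^6\log^3D
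$$
*rounds of at most $D^{Cm^2}$ evaluations.*

The admissible step size depends on the dimension only through logarithms. The theorem does not require $e^{-U}$ to be integrable. Applied to $U/2$, it also implements the locally-balanced ideal proposal with weight $\sqrt\pi$.

Alternating a Gaussian step with a draw from $Q_t$ is the proximal sampler (Lee et al., 2021; Chen et al., 2022). This leads to the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $x_0\in\mathbb R^d$, $\varepsilon\in(0,1)$ and*
$$
D\ge\max\{3,\ d,\ e^\delta,\ \kappa,\ 1/\varepsilon,\ \|\nabla U^\circ(x_0)\|/\sqrt L\},\qquad 1\le m\le\log D.
$$
*There is an algorithm that, given $x_0$, returns a sample within $\varepsilon$ of $\pi$ in total variation, and which uses at most*
$$
C\kappa\,e^{4\delta}\,(1+\delta D^{1/m})\,m^8\log^5D
$$
*rounds of at most $D^{Cm^2}$ evaluations.*

Taking $m$ to be a large constant, or $m=\lfloor\log D\rfloor$, gives the following.

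**Corollary 1.** *Suppose that $|U-U^\circ|\le\delta$ and $\mathbb I_d\preceq\nabla^2U^\circ\preceq L\mathbb I_d$. Let $L$ and $\varepsilon$ be fixed, and let $\|\nabla U^\circ(x_0)\|$ be bounded by a fixed polynomial in $d$. For every fixed $a>0$, a sample within $\varepsilon$ of $\pi$ in total variation can be obtained with these resources:*

| Error in the log-density | Rounds | Evaluations |
|---|---|---|
| $\delta=o(\log d)$ | $O(d^a)$ | polynomial in $d$, of degree depending on $a$ |
| $\delta=O(1)$ | $O(\log^{13}d)$ | $\exp(O(\log^3d))$ |
| $\delta\le d^{-a}$ | $O(\log^5d)$ | polynomial in $d$, of degree depending on $a$ |

The $\Omega(\log d)$ lower bound of Dogariu (2026) holds for $\delta=0$, fixed $L>1$ and constant accuracy, even with quasi-polynomially many queries per round. The last two rows are thus optimal in rounds up to the power of the logarithm.

## 3 Recycling candidates across scales

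From now on we rescale space so that $L=1$. A superscript $\circ$ marks an object defined from $U^\circ$ instead of $U$, and $\nu(f)$ denotes $\int f\,\mathrm d\nu$.

### 3.1 Smoothed potentials

Define
$$
V_t(x):=-\log\int e^{-U(y)}q_t(x,y)\,\mathrm dy,\qquad g_t:=\nabla V_t .
$$
The mean of the ideal proposal $Q_t(x,\cdot)$ is $x-tg_t(x)$.

**Proposition 2.** *Under Assumption 1, for $0<t\le1/2$:*

1. *$g_t^\circ$ is 2-Lipschitz, and $\|g^\circ_t(x)\|\le2\|\nabla U^\circ(x)\|+2\sqrt d$;*
2. *$|V_t-V_t^\circ|\le\delta$ and $\|g_t-g_t^\circ\|\le\sqrt{8\delta/t}$ everywhere;*
3. *$g_t$ is $K_t$-Lipschitz, with $K_t:=2+2(e^{2\delta}-1)/t$.*

### 3.2 Translating and reweighting

For two scales $s<t$, put $\tau:=t-s$. For a centre $z\in\mathbb R^d$, let
$$
\nu_z(\mathrm dy)\propto e^{-V_s(y)}q_\tau(z,y)\,\mathrm dy .
$$
This is the ideal proposal (1) for the smoothed target $e^{-V_s}$.

**Proposition 3.** *Under Assumption 1, let $0<s<t\le1/4$ and $z,\Delta\in\mathbb R^d$. Then $Q_t(z,\cdot)=\int\nu_z(\mathrm dy)\,Q_s(y,\cdot)$ and $g_t(z)=\nu_z(g_s)$. With $\lambda(y):=V_s(y)-V_s(y+\Delta)$,*
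$$
g_t(z+\Delta)=\frac1\tau\left(z-\frac{\nu_z(y\,e^\lambda)}{\nu_z(e^\lambda)}\right). \tag{2}
$$
*Moreover, there is a constant $\bar\lambda$ such that, for all $u\ge0$,*
$$
\nu_z\big(e^{u|\lambda-\bar\lambda|}\big)\le2\exp\big(2\delta(u+1)+4\tau u^2\|\Delta\|^2\big). \tag{3}
$$

Thus candidates drawn from $\nu_z$ can be moved to the centre $z+\Delta$ and weighted by a density ratio, as in MTM. The weights are well behaved up to $\|\Delta\|$ of order $t^{-1/2}$, whatever the dimension. Once the candidates are stored, $g_t$ can be estimated anywhere in this ball in a single round.

### 3.3 Predicting where candidates will be needed

We draw candidates from $\nu_z$ with a Langevin chain of step $h$. Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors, and put
$$
W_0:=\sqrt\tau\,\xi_0,\qquad W_{i+1}:=(1-h/\tau)W_i+\sqrt{2h}\,\xi_{i+1},\qquad \gamma_i:=h(1-h/\tau)^{i-1}.
$$
Note that $\sum_{i\ge1}\gamma_i=\tau$. For vectors $\beta_0,\dots,\beta_{I-1}$, define
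$$
y_i:=z+W_i-\sum_{k<i}\gamma_{i-k}\,\beta_k,\qquad 0\le i\le I. \tag{4}
$$
When $\beta_k=g_s(y_k)$ for all $k$, this is the unadjusted Langevin chain for $\nu_z$ started from $\mathcal N(z,\tau\mathbb I_d)$. We call it the *exact chain*.

For bounded $\delta$, Picard iteration simulates the exact chain with about $t/s$ successive batches of evaluations of $g_s$. If each batch required new sampling at scale $s$, these factors would multiply across scales and nothing would be gained. By Proposition 2, however, the chain stays within $O(\tau\sqrt{\delta/s})$ of the chain driven by $g_s^\circ$ and the same noise. This is inside the radius over which candidates at scale $s$ can be recycled. It therefore suffices to locate the smooth trajectory and prepare candidates along it once.

Most of the noise must be drawn in advance for this prediction. We keep a small part in reserve by writing
$$
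\xi_i=\sqrt{1-\theta}\,\xi_i'+\sqrt\theta\,\xi_i''\quad(i\ge1),\qquad\theta:=1/D,
$$
with $\xi'_i$ and $\xi''_i$ independent standard Gaussian vectors. Correspondingly $W=W'+W''$, where $W'$ is driven by $\xi_0$ and $\xi'$, and $W''$ by $\xi''$.

### 3.4 The recursion

**Parameters.** Let $b$ be a large absolute constant, and let $b_1$ be large compared with $b$. Put
$$
\ell:=\lceil b_1m^2\log D\rceil,\qquad t_*:=10^{-6}/\ell,\qquad \Lambda:=16D^{1/m},\qquad A:=D^{12}.
$$
We may assume that $D$ exceeds an absolute constant, so that $\ell\le D$. Given $t\le t_*$, let $p\le20m$ be the least nonnegative integer with $t\Lambda^{-p}\le D^{-20}$. For $0\le j\le p$, set
$$
t_j:=t\Lambda^{j-p},\qquad \rho_j:=(\ell t_j)^{-1/2},\qquad \zeta_j:=D^{-b(2(p-j)+1)},\qquad \eta_j:=\zeta_jD^{-b}.
$$
These are the scale, the recycling radius, the accuracy for $g_{t_j}$ and the sampling accuracy at level $j$. Note that $\zeta_{j-1}=\eta_jD^{-b}$. At level $j$ we use $s=t_{j-1}$, $\tau=t_j-t_{j-1}$ and
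$$
J:=\lceil D^b/\eta_j^2\rceil,\qquad S:=\lceil D^b/\eta_j\rceil,\qquad h:=\eta_j^2D^{-b},\qquad I:=\lceil2\tau e^{2\delta}\ell/h\rceil .
$$
Level 0 uses only $J$. *Rounding* at level $j$ means moving to the nearest point of the grid $(\eta_j/\sqrt d)\mathbb Z^d$.

The *trimmed mean* of points $Y_r$ with log-weights $\hat\lambda_r$ is their average with weights proportional to $e^{\hat\lambda_r}$, after discarding every point whose log-weight exceeds the median by more than $2\log(3A)+2$.

**Systems.** Place the origin at a point with $\|\nabla U^\circ(0)\|\le D^5$. A *level-$j$ system* is a set of equations
$$
z_a=u_a-\sum_{a'=1}^nB_{aa'}\,g^\circ_{t_j}(z_{a'}),\qquad a=1,\dots,n, \tag{5}
$$
with known vectors $u_a$ and scalars $B_{aa'}$ satisfying $\|u_a\|\le(p-j)D$ and $\sum_{a'}|B_{aa'}|\le t_*-t_j$. The right side is a contraction, so there is a unique solution $z^*$.

An *evaluator* is a deterministic procedure that maps a point to a vector using one round. Given a level-$j$ system, the procedure $\mathrm{Solve}_j$ returns an approximation $\hat z_a$ of each $z_a^*$, together with an evaluator for $g_{t_j}$ near $z_a^*$.

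**The procedure $\mathrm{Solve}_0$.** Draw $v_1,\dots,v_J$ independently from $\mathcal N(0,t_0\mathbb I_d)$. For every $a$, return $\hat z_a=0$ and the following evaluator. It rounds its input to $x'$, forms the trimmed mean $\hat v$ of the $v_r$ with log-weights $-U(x'+v_r)$, and outputs $-\hat v/t_0$.

**The procedure $\mathrm{Solve}_j$, for $j\ge1$.**

1. Draw an independent noise path $W'_{a,r}$ for each $a\le n$ and $r\le J$.

2. Call $\mathrm{Solve}_{j-1}$ once, on the following system indexed by $(a,r,i)$ with $0\le i\le I$:
$$
y_{a,r,i}=u_a+W'_{a,r,i}-\sum_{a'}\frac{B_{aa'}}J\sum_{r'}g_s^\circ(y_{a',r',I})-\sum_{k<i}\gamma_{i-k}\,g_s^\circ(y_{a,r,k}). \tag{6}
$$
This gives points $\hat y_{a,r,i}$ and evaluators $\mathcal O_{a,r,i}$. Let the centre $z_a$ be the rounding of $\hat y_{a,1,0}-W'_{a,1,0}$.

3. Perform $\lceil\log D\rceil+2$ *sweeps*. In a sweep, do the following for all $(a,r)$ in parallel.
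   - Draw a fresh $W''$, and initialize $\beta_i:=\mathcal O_{a,r,i}(\hat y_{a,r,i})$.
   - Split $\{0,\dots,I-1\}$ into consecutive windows of length $\lfloor1/(4hK_s)\rfloor$, the last possibly shorter. For each window in turn, repeat $\ell$ times: compute $y_i$ from (4) with centre $z_a$, and set $\beta_i:=\mathcal O_{a,r,i}(y_i)$ simultaneously for all $i$ in the window.
   - Let $Y_{a,r}$ be the resulting $y_I$.

   After every sweep but the last, replace all the $z_a$ simultaneously by the roundings of $u_a-\sum_{a'}B_{aa'}(z_{a'}-\bar Y_{a'})/\tau$, where $\bar Y_a:=J^{-1}\sum_rY_{a,r}$.

4. Return $\hat z_a:=z_a$ and the following evaluator, built from the last sweep. It rounds its input to $x'$, puts $\Delta:=x'-z_a$, and computes
$$
\hat\lambda_r:=-\frac1S\sum_{k=1}^S\Big\langle\mathcal O_{a,r,I}\big(Y_{a,r}+\tfrac kS\Delta\big),\Delta\Big\rangle .
$$
It outputs $(z_a-\hat Y)/\tau$, where $\hat Y$ is the trimmed mean of the $Y_{a,r}$ with log-weights $\hat\lambda_r$.

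All calls in Step 4 are determined by the input and the stored candidates, so the new evaluator again takes one round. Let $F=D^{O(bm)}$ be an upper bound on $5\ell J(I+1)S$ at levels $j\ge1$ and on $J$ at level 0.

**Proposition 4.** *Suppose that Assumption 1 holds, that $D\ge\max(d,e^\delta)$, that $\|\nabla U^\circ(0)\|\le D^5$ and that $p\ge1$. On a level-$j$ system of size $n$, $\mathrm{Solve}_j$ uses*
$$
O\big(j\,e^{4\delta}(1+\delta\Lambda)\,\ell^2\log D\big)
$$
*rounds of at most $nF^{j+1}$ evaluations. Each returned evaluator uses at most $F^{j+1}$ evaluations per call. With probability at least $1-n(2F)^{j+1}e^{-\ell}$, the following hold for all $a$:*

1. *$\|\hat z_a-z_a^*\|\le\rho_j/100$;*
2. *for every $x$ with $\|x-z_a^*\|\le\rho_j$, evaluator $a$ returns a vector within $\zeta_j$ of $g_{t_j}(x)$.*

*If $j\ge1$, $n=1$, $u_1=0$ and $B=0$, the law of the candidate $Y_{1,1}$ from the last sweep is within $3\eta_j+(2F)^{j+1}e^{-\ell}$ of $\nu_0$ in total variation.*

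To sample from $Q_t(x,\cdot)$, we use the last assertion to descend one level at a time. At level 0 we finish with an ordinary multiple-try selection.

## 4 Discussion

The few rounds achieved by gradient-based parallel samplers do not depend on pointwise smoothness of the target. Uniform closeness to a smooth potential is enough for an arbitrarily small polynomial number of rounds, even though the gradient of that potential cannot be computed. Weighted candidates make this possible, provided that they come from the ideal proposal at a nearby centre rather than from a Gaussian.

The price is the number of evaluations. Its exponent grows as $m^2$, with a large constant, so we do not claim a practical method or a speed-up linear in the number of processors. The output is approximate, whereas MTM leaves $\pi$ exactly invariant. Assumption 1 also excludes hard truncation of the target.

The main question left open is whether polylogarithmically many rounds and polynomially many evaluations can be achieved together when $\delta$ is a constant. Corollary 1 comes close in three different ways but does not settle it. Our algorithm pays a polynomial factor in evaluations at each level, and we do not know whether this is necessary.

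## A Proofs

We use four known facts. For the first three, see Bakry et al. (2014) and Chewi (2024).

**(F1)** If the potential of $\nu$ has Hessian between $a\mathbb I_d$ and $a'\mathbb I_d$, with $a>0$, then $\mathbb I_d/a'\preceq\operatorname{Cov}(\nu)\preceq\mathbb I_d/a$ and $\nu$ satisfies LSI($a$).

**(F2)** Under LSI($a$), $\log\nu(e^{f-\nu(f)})\le\operatorname{Lip}(f)^2/(2a)$ for Lipschitz $f$. Also, the 1-Wasserstein distance satisfies $\mathcal W_1(\mu,\nu)^2\le2\,\mathrm{KL}(\mu\|\nu)/a$ for every $\mu$.

**(F3)** Changing a potential by at most $\delta$ in absolute value turns LSI($a$) into LSI($ae^{-2\delta}$).

**(F4)** (Vempala and Wibisono, 2019, Theorem 1.) Suppose that $\nu$ satisfies LSI($a$) and that its potential has a $K$-Lipschitz gradient. The laws $\mu_i$ of the unadjusted Langevin chain with step $h\le a/(4K^2)$ satisfy
$$
\mathrm{KL}(\mu_i\|\nu)\le e^{-ahi}\,\mathrm{KL}(\mu_0\|\nu)+8hdK^2/a .
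$$

### A.1 Proof of Proposition 1

For a unit vector $v$, let $\psi(x):=\langle v,x\rangle(1-\|x\|^2)_+^3$. This function is $C^2$, and direct differentiation gives $\|\nabla^2\psi\|_{\rm op}\le42$. Put
$$
r^2:=100\,\delta\sqrt{\frac d{2\log(8M)}},\qquad f(x):=\frac{r^2}{100}\psi(x/r),
$$
$$
U^\circ(x):=\tfrac12\|x\|^2+f(x),\qquad U(x):=\tfrac12\|x\|^2+f(x)\mathbf 1\{|f(x)|>\delta\}.
$$
The pair satisfies the stated conditions, and $\nabla U^\circ(0)=rv/100$.

Take $v$ uniform on the sphere. For $x\neq0$ we have $|f(x)|\le(r^2/100)|\langle v,x\rangle|/\|x\|$. The spherical cap bound $\mathbb P(|\langle v,x\rangle|>u\|x\|)\le2e^{-du^2/2}$ then gives $\mathbb P(|f(x)|>\delta)\le1/(4M)$ for each fixed $x$.

Run the algorithm on the potential $\|x\|^2/2$. Its queries and its output are independent of $v$. With probability at least $3/4$, no query has $|f|>\delta$, and the run on $U$ is then identical. With probability at least $1/2$, the output has a nonpositive inner product with $v$. When both events occur, the error is at least $r/100$. They occur together with probability at least $1/4$ on average over $v$, and hence for some $v$. ∎

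### A.2 Proof of Proposition 2

Differentiation under the integral gives
$$
g_t(x)=\frac{x-\int y\,Q_t(x,\mathrm dy)}t,\qquad \nabla^2V_t(x)=\frac{\mathbb I_d}t-\frac{\operatorname{Cov}(Q_t(x,\cdot))}{t^2}.
$$
By (F1), the covariance of $Q_t^\circ(x,\cdot)$ lies between $\frac t{1+t}\mathbb I_d$ and $\frac t{1-t}\mathbb I_d$. Hence $\|\nabla^2V_t^\circ\|_{\rm op}\le2$. Integration by parts gives $g_t^\circ(x)=\int\nabla U^\circ(y)\,Q^\circ_t(x,\mathrm dy)$, so
$$
\|g^\circ_t(x)\|\le\|\nabla U^\circ(x)\|+t\|g_t^\circ(x)\|+\sqrt{2td}.
$$
This proves part 1.

The bound $|V_t-V_t^\circ|\le\delta$ follows from the definition. Thus the density of $Q_t(x,\cdot)$ with respect to $Q_t^\circ(x,\cdot)$ lies in $[e^{-2\delta},e^{2\delta}]$. By (F2) with $a=1/(2t)$, their means differ by at most $\sqrt{8t\delta}$, which proves part 2.

A variance is a minimum of second moments over centres. The two variances in any direction therefore have a ratio in $[e^{-2\delta},e^{2\delta}]$. The covariances differ by at most $2t(e^{2\delta}-1)$ in operator norm, which proves part 3. ∎

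### A.3 Proof of Proposition 3

The semigroup property gives $e^{-V_t(z)}=\int e^{-V_s(y)}q_\tau(z,y)\,\mathrm dy$ and the decomposition of $Q_t$. Differentiating either factor of the convolution yields
$$
g_t(z)=\nu_z(g_s)=\frac{z-\nu_z(y)}\tau .
$$
If $Y'\sim\nu_{z+\Delta}$, then $Y'-\Delta$ has a density proportional to $e^{-V_s(y+\Delta)}q_\tau(z,y)$, that is, to $e^\lambda\nu_z$. This gives (2).

The potential of $\nu_z^\circ$ has Hessian at least $(1/\tau-2)\mathbb I_d\succeq\mathbb I_d/(2\tau)$, and $\lambda^\circ$ is $2\|\Delta\|$-Lipschitz. With $\bar\lambda:=\nu^\circ_z(\lambda^\circ)$, fact (F2) gives
$$
\nu_z^\circ\big(e^{\pm u(\lambda^\circ-\bar\lambda)}\big)\le e^{4\tau u^2\|\Delta\|^2}.
$$
Since $|\lambda-\lambda^\circ|\le2\delta$ and $\nu_z\le e^{2\delta}\nu_z^\circ$, we obtain (3). ∎

### A.4 Proof of Proposition 4

Throughout, the exponent in $D^{O(1)}$ does not depend on $b$ or $b_1$. Such a factor is therefore absorbed by $D^{-b}$. We choose $b_1$ so that $1/\eta_0$ and $(2F)^{p+1}$ are at most $e^{\ell/2}$. Since $p\ge1$, we have $t_0\ge D^{-22}$. Using also $\delta\le\ell$,
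$$
1000\le\rho_j\le D^{11},\qquad \rho_j\le\rho_{j-1}/4,\qquad \|g_{t_j}-g^\circ_{t_j}\|\le3\ell\rho_j . \tag{7}
$$

We first give two lemmas. The first reduces the accuracy of a trimmed mean to that of finitely many bounded averages.

**Lemma 1.** *Let $\nu$ be a probability measure and $\lambda$ a function such that $\nu(e^{\ell|\lambda-\bar\lambda|})\le A^\ell$ for some constant $\bar\lambda$, and $\nu(\|y\|^\ell)\le A^\ell$. There are $d+2$ test functions with values in $[-1,1]$, depending only on $(\lambda,\bar\lambda)$, with the following property. Let $\eta\ge e^{-\ell/2}$, and suppose that:*

- *the points $Y_1,\dots,Y_J$ have norm at most $A$;*
- *the average of each test function over these points is within $10\eta$ of its $\nu$-mean;*
- *$|\hat\lambda_r-\lambda(Y_r)|\le\eta$ for all $r$.*

*Then the trimmed mean is within $D^{O(1)}\eta$ of $\nu(ye^\lambda)/\nu(e^\lambda)$.*

*Proof.* Both quantities are unchanged when a constant is added to the log-weights, so assume $\bar\lambda=0$. Jensen's inequality gives $\nu(e^\lambda)\ge1/A$. Both quantities then have norm at most $A^3$, so we may assume that $\eta$ is below any fixed negative power of $A$.

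Let $G:=\{y:e^{|\lambda(y)|}\le3A,\ \|y\|\le3A\}$. By Markov's inequality, $\nu(G^c)\le2\cdot3^{-\ell}\le2\eta^2$. The test functions are $\mathbf 1_G$, $e^\lambda\mathbf 1_G/(3A)$ and the $d$ coordinates of $ye^\lambda\mathbf 1_G/(3A)^2$.

At most a fraction $12\eta<1/2$ of the points lie outside $G$. With $H:=\log(3A)+1$, the median of the $\hat\lambda_r$ therefore lies in $[-H,H]$. No point of $G$ is discarded, and every retained point has $\hat\lambda_r\le3H$. Consequently, the numerator and denominator of the trimmed mean, each divided by $J$, are within $D^{O(1)}\eta$ of $\nu(ye^\lambda\mathbf 1_G)$ and $\nu(e^\lambda\mathbf 1_G)$.

By Hölder's inequality, $\nu\big((1+\|y\|)e^\lambda\mathbf 1_{G^c}\big)\le2A^2\nu(G^c)^{1/2}\le3A^2\eta$. The indicators can thus be dropped, and the bound $\nu(e^\lambda)\ge1/A$ concludes the proof. ∎

The second lemma concerns one chain in one sweep. The evaluators may depend arbitrarily on $W'$, which is why fresh noise was kept in reserve.

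**Lemma 2.** *Let $\mathcal F$ be the $\sigma$-field generated by everything drawn before the sweep, and write $\zeta:=\zeta_{j-1}$. Let $E$ be the event that every evaluator call made for the chain is within $\zeta$ of $g_s$ at the queried point, and returns a vector of norm at most $D^{14}$. Let $\mu(\cdot\mid z,W')$ be the law of the endpoint of the exact chain with centre $z$ and given $W'$. Then*
$$
\big\|\operatorname{Law}(y_I\mid\mathcal F)-\mu(\cdot\mid z,W')\big\|_{\rm TV}\le\zeta\sqrt{hI/\theta}+\mathbb P(E^c\mid\mathcal F).
$$

*Proof.* Work on $E$ and fix a window. Let $e$ be the maximum of $\|\beta_i-g_s(y_i)\|$ over the window, with $y_i$ computed from the current $\beta$. An update changes each $\beta_i$ in the window by at most $e+\zeta$. Since $\gamma_k\le h$, it changes each $y_i$ by at most $(e+\zeta)/(4K_s)$. The new value of $e$ is therefore at most $\zeta+(e+\zeta)/4$.

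Initially $e\le2D^{14}+\zeta$, so $e\le2\zeta$ after $\ell$ updates. Later windows alter neither these $\beta_i$ nor these $y_i$. On $E$, the final values thus satisfy $\|\beta_i-g_s(y_i)\|\le2\zeta$ for all $i$.

Now condition on $\mathcal F$. By induction over the updates, every version of $\beta_i$ is a function of $\xi''_1,\dots,\xi''_i$.Define a path $\tilde y$ by (4), using at step $i$ the final $\beta_i$ if it is within $2\zeta$ of $g_s(\tilde y_i)$, and using $g_s(\tilde y_i)$ otherwise. Then $\tilde y=y$ on $E$. Moreover, $\tilde y_0,\dots,\tilde y_i$ determine $\xi''_1,\dots,\xi''_i$. Given its past, each step of $\tilde y$ is therefore Gaussian with covariance $2h\theta\mathbb I_d$, and its mean is within $2h\zeta$ of that of the exact transition.

The chain rule bounds the relative entropy of $\tilde y$ with respect to the exact chain by $I(2h\zeta)^2/(4h\theta)=hI\zeta^2/\theta$. Pinsker's inequality concludes the proof. ∎

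*Proof of Proposition 4.* The right side of (5) contracts by a factor at most $1/2$ in the norm $\max_a\|z_a\|$. This has the following consequence.

> **(S)** A family that satisfies (5) up to a residual $e$ is within $2e$ of $z^*$.

Since $\|g^\circ_{t_j}(0)\|\le3D^5$, applying (S) to the zero family gives $\|z_a^*\|\le D^5$. We argue by induction on $j$ and write $\eta:=\eta_j$. A ball of radius $D^{12}$ contains at most $e^{d\ell}$ grid points.

**Level 0.** We have $\rho_0\ge D^{9}$, so $\hat z_a=0$ satisfies assertion 1. Let $\|x'\|\le2\rho_0$, $\nu:=\mathcal N(0,t_0\mathbb I_d)$ and $\lambda(v):=-U(x'+v)$. Then $t_0\|\nabla U^\circ(x')\|^2\le9/\ell$, and with $\bar\lambda:=-U^\circ(x')$,
$$
|\lambda(v)-\bar\lambda|\le\delta+|\langle\nabla U^\circ(x'),v\rangle|+\|v\|^2/2 .
$$
The Cauchy–Schwarz inequality gives
$$
\nu\big(e^{\ell|\lambda-\bar\lambda|}\big)\le e^{\ell\delta}\,(2e^{18\ell})^{1/2}\,(1-2\ell t_0)^{-d/4}\le A^\ell . \tag{8}
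$$
Also $\nu(\|v\|^\ell)\le A^\ell$ and $g_{t_0}(x')=-\nu(ve^\lambda)/(t_0\,\nu(e^\lambda))$.

Since $J\eta^2\ge D^b$, Hoeffding's inequality and a Gaussian tail bound show that the three conditions of Lemma 1 hold simultaneously for all such grid points $x'$, except with probability $2e^{-\ell}$. Rounding changes $g_{t_0}$ by at most $K_{t_0}\eta$. The total error is $D^{O(1)}\eta\le\zeta_0$, which proves assertion 2.

Now let $j\ge1$.

**Step 1: the exact chain is accurate.** Let $\|z\|\le2D^{11}$. By (F1) and (F3), $\nu_z$ satisfies LSI($e^{-2\delta}/(2\tau)$). Its potential has a $D^{O(1)}$-Lipschitz gradient. For $\mu_0:=\mathcal N(z,\tau\mathbb I_d)$, the log-Sobolev inequality for $\nu^\circ_z$ gives
$$
\mathrm{KL}(\mu_0\|\nu_z)\le2\delta+\mathrm{KL}(\mu_0\|\nu_z^\circ)\le2\delta+\tau\,\mu_0(\|g_s^\circ\|^2)\le D^{O(1)}.
$$
By (F4) and the choices of $h$ and $I$, the endpoint of the exact chain has relative entropy at most $2\eta^2$ with respect to $\nu_z$. Its law is thus within $\eta$ of $\nu_z$ in total variation. The same bounds hold for the chain driven by $g_s^\circ$, with respect to $\nu_z^\circ$.

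**Step 2: system (6) predicts the smooth trajectories.** The vectors $W_i'$ and $W_i''$ are centred Gaussian, with covariances at most $2\tau\mathbb I_d$ and $2\tau\theta\mathbb I_d$. Since $d,\ell\le D$ and $\log(I+1)\le\ell$,
$$
\mathbb P(\|W_i'\|>D)\le e^{-\ell},\qquad \mathbb P(\|W_i''\|>1)\le e^{-\ell},\qquad \mathbb E\max_i\|W_i''\|\le1. \tag{9}
$$
Assume that all $\|W'_{a,r,i}\|\le D$. The absolute row sums in (6) are at most $t_*-t_j+\tau=t_*-t_{j-1}$, so (6) is a level-$(j-1)$ system. Denote its solution by $y^*$.

Let $y^\circ_{a,r}$ be the path (4) with centre $z^*_a$, noise $W'_{a,r}$ alone, and $\beta_k=g_s^\circ(y_k)$. We claim that, for each $a$, except with probability $e^{-\ell}$,
$$
\Big\|\frac1J\sum_rg_s^\circ(y^\circ_{a,r,I})-g^\circ_{t_j}(z_a^*)\Big\|\le7. \tag{10}
$$
To bound the bias, note that changing the noise path by at most $e$ changes $y^\circ$ by at most $2e$, as in (S). By (9), adding $W''$ therefore changes $\mathbb E\,g_s^\circ(y_I^\circ)$ by at most 4. With $W''$ added, Step 1 and (F2) place the endpoint within distance 1 of $\nu^\circ_{z_a^*}$ in $\mathcal W_1$. Since $\nu^\circ_{z}(g_s^\circ)=g^\circ_{t_j}(z)$, the bias is at most 6.

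For the fluctuation, $g_s^\circ(y_I^\circ)$ is a Lipschitz function of $(\xi_0,\xi')$, with constant $4\sqrt{2\tau}\le1$. By Gaussian concentration in each coordinate, the average is within 1 of its mean except with probability $2de^{-J/(2d)}\le e^{-\ell}$. This proves (10).

Because $z^*$ solves (5), the bound (10) shows that $y^\circ$ satisfies (6) up to a residual $7t_*$. By (S), $\|y^*_{a,r,i}-y^\circ_{a,r,i}\|\le1$ for all indices. The point $\tilde z_a:=y^*_{a,r,0}-W'_{a,r,0}$ does not depend on $r$, and
$$
\|\tilde z_a-z_a^*\|\le1,\qquad y^*_{a,r,i}=\tilde z_a+W'_{a,r,i}-\sum_{k<i}\gamma_{i-k}\,g_s^\circ(y^*_{a,r,k}). \tag{11}
$$
Apply the induction hypothesis conditionally on $W'$, and assume that the recursive call succeeds. The initial centres are then within $\rho_{j-1}/100+2$ of $z^*$, so they satisfy
$$
\|z_a-z_a^*\|\le\rho_{j-1}/50 . \tag{12}
$$

**Step 3: the chains stay where the evaluators are valid.** Consider a sweep whose centres satisfy (12), and a chain with $\max_i\|W_i''\|\le1$. We omit the indices $(a,r)$. By (7), any call to $\mathcal O_i$ at a point within $\rho_{j-1}$ of $y_i^*$ returns a vector $\beta_i$ with
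$$
\|\beta_i-g_s^\circ(y_i^*)\|\le\zeta_{j-1}+3\ell\rho_{j-1}+2\rho_{j-1}\le5\ell\rho_{j-1}. \tag{13}
$$
This applies to the initial $\beta_i$. Conversely, whenever (13) holds for all $i$, subtracting (11) from (4) gives
$$
\|y_i-y_i^*\|\le\rho_{j-1}/50+2+5\ell\rho_{j-1}\tau\le\rho_{j-1}/2. \tag{14}
$$
By induction over the updates, (13) and (14) hold throughout the sweep, and the event $E$ of Lemma 2 occurs. By (9), $\mathbb P(E^c\mid\mathcal F)\le(I+1)e^{-\ell}\le\eta$. Since $hI/\theta\le D^{O(1)}$, Lemma 2 gives
$$
\big\|\operatorname{Law}(Y_{a,r}\mid\mathcal F)-\mu(\cdot\mid z_a,W'_{a,r})\big\|_{\rm TV}\le2\eta . \tag{15}
$$

**Step 4: the candidates can be recycled.** Fix $a$. Consider all pairs $(z,x')$ of grid points with $\|z-z_a^*\|\le\rho_{j-1}$ and $\|x'-z\|\le2\rho_j$. There are at most $e^{2d\ell}$ of them.

For each pair, take $\nu=\nu_z$ and $\lambda$ as in Proposition 3, with $\Delta=x'-z$. By (3),
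$$
\nu_z\big(e^{\ell|\lambda-\bar\lambda|}\big)\le2e^{2\delta(\ell+1)+16\ell}\le A^\ell .
$$
We also have $\nu_z(\|y\|^\ell)\le A^\ell$. Indeed, $\nu_z\le e^{2\delta}\nu_z^\circ$, and by (F1) and (F2), $\nu_z^\circ$ concentrates around its mean $z-\tau g^\circ_{t_j}(z)$, whose norm is at most $3D^{11}$. Lemma 1 thus attaches $d+2$ test functions $f$ to each pair.

For a fixed pair, the variables $\mu(f\mid z,W'_{a,r})$, $r\le J$, are independent and bounded by 1. By Step 1, their common mean is within $2\eta$ of $\nu_z(f)$. Hoeffding's inequality and a union bound give, except with probability $e^{-\ell}$,
$$
\Big|\frac1J\sum_r\mu(f\mid z,W'_{a,r})-\nu_z(f)\Big|\le3\eta\quad\text{for all pairs and their test functions.} \tag{16}
$$
Since (16) is uniform over centres, it applies to the centre chosen by the algorithm, although that centre depends on $W'$.

In a sweep satisfying (12), the $Y_{a,r}$ are independent given $\mathcal F$. A second use of Hoeffding's inequality shows that, except with conditional probability $e^{-\ell}$, each average $J^{-1}\sum_rf(Y_{a,r})$ attached to the current centre is within $\eta$ of its conditional mean. By (15) and (16), it is then within $8\eta$ of $\nu_{z_a}(f)$. Finally, (14) gives $\|Y_{a,r}\|\le A$. The first two conditions of Lemma 1 therefore hold for every grid point $x'$ within $2\rho_j$ of $z_a$.

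**Step 5: the centres converge.** Take $x'=z_a$, so that $\lambda=0$. By Lemma 1 and (2), $(z_a-\bar Y_a)/\tau$ is within 1 of $g_{t_j}(z_a)$. Let $e_k:=\max_a\|z_a-z_a^*\|$ after $k$ updates of the centres. By (5) and (7),
$$
e_{k+1}\le t_*(1+3\ell\rho_j+2e_k)+\eta\le e_k/4+\rho_j/1000 .
$$
Thus (12) persists, and Steps 3 and 4 apply to every sweep. Since $\rho_{j-1}/\rho_j=\sqrt\Lambda\le D$, the centres of the last sweep satisfy $e_k\le\rho_j/100$. This is assertion 1.

**Step 6: the new evaluator is accurate.** If $\|x-z_a^*\|\le\rho_j$, then $\|\Delta\|\le2\rho_j\le\rho_{j-1}/2$. By (14), every point $Y_{a,r}+(k/S)\Delta$ lies in the ball where $\mathcal O_{a,r,I}$ is valid. Since $\lambda(y)=-\int_0^1\langle g_s(y+u\Delta),\Delta\rangle\,\mathrm du$,
$$
|\hat\lambda_r-\lambda(Y_{a,r})|\le\|\Delta\|\zeta_{j-1}+K_s\|\Delta\|^2/S\le\eta .
$$
By Lemma 1 and (2), the output is within $D^{O(1)}\eta$ of $g_{t_j}(x')$. After allowing for rounding, it is within $\zeta_j$ of $g_{t_j}(x)$. This is assertion 2.

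**Step 7: costs and failure probability.** A sweep has $O(1+hIK_s)=O(e^{4\delta}(1+\delta\Lambda)\ell)$ windows, each taking $\ell$ rounds. There are $O(\log D)$ sweeps and only one recursive call, which gives the bound on rounds.

System (6) has at most $nF$ unknowns. A round at level $j$ makes at most $nF$ calls to evaluators of level $j-1$, and a new evaluator makes at most $F$ such calls. This gives the bounds on evaluations. They hold on every run, successful or not.

Apart from the recursive call, the events excluded above have total probability at most $nFe^{-\ell}$. The recursive call fails with probability at most $nF(2F)^je^{-\ell}$. The sum is at most $n(2F)^{j+1}e^{-\ell}$.

Finally, if $n=1$, $u_1=0$ and $B=0$, the centre of the last sweep is exactly 0. Averaging (15) over $\mathcal F$, allowing for an earlier failure, and using Step 1 proves the last assertion. ∎

### A.5 Proof of Theorem 1

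After adjusting $c$ and $C$, we may assume that $D$ exceeds any given absolute constant and that $t\le t_*$.

Consider the following exact procedure. Put $X_p:=x$. For $j=p,\dots,1$, draw $X_{j-1}$ from $\nu_{X_j}$ at the scales $(t_{j-1},t_j)$. Then draw the output from $Q_{t_0}(X_0,\cdot)$. By Proposition 3, the output has law $Q_t(x,\cdot)$.

For $j<p$, the semigroup property shows that $X_j$ has law $\nu_x$ at the scales $(t_j,t)$. Hence
$$
\mathbb E\|X_j-x\|\le e^{2\delta}\big(t\|g_t^\circ(x)\|+\sqrt{2td}\big)\le D^3 ,
$$
and Markov's inequality gives $\mathbb P(\|\nabla U^\circ(X_j)\|>D^5)\le2D^{-2}$.

To implement step $j$, move the origin to $X_j$ and run $\mathrm{Solve}_j$ with $n=1$, $u_1=0$ and $B=0$. When $\|\nabla U^\circ(X_j)\|\le D^5$, Proposition 4 bounds the error of this step by $3\eta_j+e^{-\ell/2}\le D^{-2}$.

For the last step, draw $N=\lceil D^b\rceil$ candidates from $q_{t_0}(X_0,\cdot)$ and select one with weight $w=e^{-U}$. The proof of Theorem 1 in Gagnon et al. (2023) shows that the selected candidate is within
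$$
\big(\operatorname{Var}(w)/(2N\,\mathbb E[w]^2)\big)^{1/2}
$$
of $Q_{t_0}(X_0,\cdot)$ in total variation. When $\|\nabla U^\circ(X_0)\|\le D^5$, the calculation (8) applies, whether or not $p\ge1$. It gives $\mathbb E[w^2]/\mathbb E[w]^2\le A^4$, so this error is also at most $D^{-2}$.

Coupling the implementation with the exact procedure step by step bounds the total error by $3(p+1)D^{-2}\le1/D$. The number of rounds is $O(1+p^2e^{4\delta}(1+\delta\Lambda)\ell^2\log D)$, and each round has at most $F^{p+1}=D^{O(m^2)}$ evaluations. Substituting $p\le20m$ and $\ell=O(m^2\log D)$ concludes the proof. ∎

### A.6 Proof of Theorem 2

Again assume that $D$ exceeds an absolute constant. We apply Theorem 1 with $(D^{10},10m)$ in place of $(D,m)$, and with $t\le1/2$ of order $1/(m^2\log D)$.

Start from $\mu_0:=\mathcal N(x_0,\mathbb I_d)$ and iterate
$$
Y_k\sim\mathcal N(X_k,t\mathbb I_d),\qquad X_{k+1}\sim Q_t(Y_k,\cdot).
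$$
Let $\mu_k$ be the law of $X_k$. By (F3), $\pi^\circ\propto e^{-U^\circ}$ satisfies LSI($e^{-2\delta}/\kappa$). Therefore
$$
\mathrm{KL}(\mu_0\|\pi)\le2\delta+\tfrac12\kappa e^{2\delta}\,\mathbb E\|\nabla U^\circ(X_0)-(X_0-x_0)\|^2\le D^6 .
$$

We use the forward half of the analysis of Chen et al. (2022): under LSI($\alpha$), convolving both measures with $\mathcal N(0,t\mathbb I_d)$ divides their relative entropy by at least $1+\alpha t$. This follows by integrating the entropy dissipation along the heat flow, using that $\pi*\mathcal N(0,u\mathbb I_d)$ satisfies LSI($\alpha/(1+\alpha u)$) for $u>0$. It needs no smoothness of $\pi$ itself.

The kernel $Q_t$ maps $\pi*\mathcal N(0,t\mathbb I_d)$ to $\pi$ and cannot increase relative entropy. Hence
$$
\mathrm{KL}(\mu_k\|\pi)\le(1+t/\kappa)^{-k}D^6 .
$$
After $n=O(\kappa m^2\log^2D)\le D^2$ iterations, the exact chain is within $\varepsilon/2$ of $\pi$ in total variation.

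By (F2),
$$
\mathbb E\|X_k-x_0\|\le\mathcal W_1(\mu_k,\pi)+\mathcal W_1(\pi,\mu_0)+\sqrt d\le D^4 .
$$
It follows that $\mathbb P(\|\nabla U^\circ(Y_k)\|>D^{10})\le D^{-5}$. Outside this event, Theorem 1 implements the draw from $Q_t(Y_k,\cdot)$ with error at most $D^{-10}$. A step-by-step coupling bounds the accumulated error by $n(D^{-5}+D^{-10})\le\varepsilon/2$.

Multiplying the number of rounds in Theorem 1 by $n$ gives the stated bound. ∎
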